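# Convergence of Gaussian Belief Propagation Beyond the Variance Threshold: Exact Means from Divergent Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) estimates marginal variances and means by two coupled recursions. Known convergence conditions first require the variances to converge, so the threshold at which they stop converging is regarded as the limit of the algorithm. This paper shows that the means can converge exponentially to their exact values while the variances diverge. We prove that, when the precision recursion has an attracting non-real fixed point, the time averages of almost every real run follow an explicit Cauchy law. Two convergence results follow. First, if the mean recursion is stable at the variance threshold, the means keep converging on an open set of models beyond it. This holds with any nontrivial damping, and without damping under a phase condition that we verify on a five-node model. Second, on $d$-regular graphs with equal diagonal entries and couplings of equal magnitude and arbitrary sign, a damping factor of at most $3/(d+1)$ gives the exact means for almost every coupling strength in the entire positive definite range. The constant $3/(d+1)$ is sharp.

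**Keywords:** Gaussian belief propagation, convergence analysis, pairwise factorization, damping, Cauchy distribution, ergodic theorem

## 1. Introduction

Gaussian belief propagation (BP) passes two numbers along each directed edge of a graph, and its fixed points give the exact means of a Gaussian distribution (Weiss and Freeman, 2001). In applications such as solving linear systems (Shental et al., 2008) and multiuser detection (Bickson et al., 2008), the means are the desired output. The variances, which are inexact on loopy graphs, are auxiliary.

Nevertheless, convergence theory begins with the variances. Walk-summability (Malioutov et al., 2006) and convex decomposition (Moallemi and Van Roy, 2009) guarantee that both quantities converge. Su and Wu (2014, 2015) showed that the variances converge exactly when a certain set $\mathcal Q$ is non-empty, and that the means are then governed by a spectral radius. Li and Wu (2019) extended this two-stage criterion to every pairwise factorization. Recently, Watanabe (2026) studied the fixed points through periodic Jacobi matrices on trees, and gave a model whose variances converge while its means diverge under every damping factor. We know of no result in the opposite direction.

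When $\mathcal Q$ is empty, some precision eventually ceases to be positive, and these analyses stop. Existing remedies change the algorithm so that the variances converge again (Johnson et al., 2009; Ruozzi and Tatikonda, 2013). However, the parameter updates are rational functions and can simply be continued (Cseke and Heskes, 2011). This raises the question of what the unmodified algorithm computes beyond the threshold.

We show that it can compute the exact means. Beyond the threshold, the fixed point of the precisions moves off the real axis. A real run never approaches this point, but the point determines the run's time averages (Theorem 3). This gives a sufficient condition and a necessary condition for convergence of the means (Theorem 4). As a consequence, stability of the means survives the loss of variance convergence (Theorem 6), even for undamped BP (Corollary 8). For homogeneous models on regular graphs, damped BP succeeds on almost the whole positive definite range (Theorem 7). On the complete graph of degree $d$, this range of couplings is $2\sqrt{d-1}$ times as long as the range in which $\mathcal Q\neq\emptyset$.

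The connection between Cauchy laws and holomorphic self-maps of the upper half-plane is classical (Letac, 1977; see also Aizenman and Warzel, 2015). So is the ergodic theory of such maps in one variable (Aaronson, 1978; for compositions, see Ferreira and Nicolau, 2024). Certain maps in two variables were studied by Pujals and Shub (2008) and Sola and Tully-Doyle (2021). The one-variable theory rests on the invariance of a Cauchy measure. In BP, different messages share inputs, and the product of Cauchy measures is in general not invariant. We use a stopping-time argument that needs no invariant measure.

*Notations:* The imaginary unit is $\mathrm i$, and $\mathbb H$ is the open upper half-plane. For $\omega\in\mathbb H$, $\mathsf C_\omega$ is the Cauchy law with center $\operatorname{Re}\omega$ and scale $\operatorname{Im}\omega$. The all-ones vector is $\mathbf 1$, and $\rho(\mathbf X)$ is the spectral radius of $\mathbf X$. For a damping factor $\eta$, we write $\mathbf X_\eta=(1-\eta)\mathbf I+\eta\mathbf X$. "Almost every" refers to Lebesgue measure.

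## 2. Gaussian Model and Message Updates

We first fix the model and its factorizations (Section 2.1), and then give the updates and the error of the belief means (Section 2.2).

### 2.1. Pairwise Factorizations

Let $p(\mathbf x)\propto\exp\{-\frac12\mathbf x^T\mathbf J\mathbf x+\mathbf h^T\mathbf x\}$ with $\mathbf J\succ\mathbf 0$, and let $\mathbf x^*=\mathbf J^{-1}\mathbf h$. The general pairwise factorization of Li and Wu (2019) has edge factors

$$f_{ij}(x_i,x_j)\propto\exp\{-\tfrac12\gamma_{ij}x_i^2-\tfrac12\gamma_{ji}x_j^2-J_{ij}x_ix_j+\kappa_{ij}x_i+\kappa_{ji}x_j\},$$

with the remaining terms placed in the node factors. The real vectors $\boldsymbol\gamma$ and $\boldsymbol\kappa$ are arbitrary. We call $\boldsymbol\gamma=\boldsymbol\kappa=\mathbf 0$ the *standard factorization*.

Let $\mathcal N_i=\{j\ne i: J_{ij}\neq0\}$, and let $\mathcal E$ be the set of directed edges. For $e=(j\to i)$, put $J_e=J_{ij}$ and $\bar e=(i\to j)$. Define matrices $\mathbf B$ and $\mathbf S$ by

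$$(\mathbf B\mathbf u)_{j\to i}=\sum_{k\in\mathcal N_j\setminus i}u_{k\to j},\qquad (\mathbf S\mathbf u)_i=\sum_{j\in\mathcal N_i}u_{j\to i}.$$

Throughout, the graph is connected, every node has at least two neighbors, and some node has at least three. Any connected graph with more than one cycle takes this form after its pendant trees are eliminated. Under this assumption, the non-backtracking matrix $\mathbf B$ is irreducible (Glover and Kempton, 2021).

### 2.2. Updates and the Error of Belief Means

For $e=(j\to i)$, let

$$p_e(\boldsymbol\alpha)=J_{jj}+(\mathbf B\boldsymbol\alpha)_e,\qquad y_e(\boldsymbol\alpha)=-1/p_e(\boldsymbol\alpha),\qquad \nu_i(\boldsymbol\alpha)=J_{ii}+(\mathbf S\boldsymbol\alpha)_i .$$

Following Li and Wu (2019), subtract $\gamma_{ij}$ from the precision of message $j\to i$ and $\kappa_{ij}$ from its linear coefficient. Synchronous BP with damping factor $\eta\in(0,1]$, started from constant messages, becomes

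$$\alpha_e^{(l+1)}=F_e(\boldsymbol\alpha^{(l)})\triangleq(1-\eta)\alpha_e^{(l)}+\eta J_e^2\,y_e(\boldsymbol\alpha^{(l)}),\qquad \boldsymbol\alpha^{(0)}=-\boldsymbol\gamma,\tag{1}$$

$$\beta_e^{(l+1)}=(1-\eta)\beta_e^{(l)}+\eta J_e\,y_e(\boldsymbol\alpha^{(l)})\big(h_j+(\mathbf B\boldsymbol\beta^{(l)})_e\big),\qquad\boldsymbol\beta^{(0)}=-\boldsymbol\kappa.\tag{2}$$

The case $\eta=1$ is undamped BP. With $\nu_i^{(l)}=\nu_i(\boldsymbol\alpha^{(l)})$, the belief variance is $1/\nu_i^{(l)}$ and the belief mean is $\mu_i^{(l)}=(h_i+(\mathbf S\boldsymbol\beta^{(l)})_i)/\nu_i^{(l)}$. We use these formulas whenever the denominators are nonzero, whatever their signs.

The set that governs variance convergence is

$$\mathcal Q=\{\mathbf q\in\mathbb R^{\mathcal E}: p_e(\mathbf q)>0\text{ and }J_e^2y_e(\mathbf q)\ge q_e\text{ for all }e,\ \nu_1(\mathbf q)>0\}.$$

If $\mathcal Q\ne\emptyset$, it contains a fixed point of (1) (Su and Wu, 2014; Li and Wu, 2019, Appendix E). Fixed points do not depend on $\eta$. Define

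$$\mathbf A(\boldsymbol\alpha)=\operatorname{diag}\big(J_ey_e(\boldsymbol\alpha)\big)\mathbf B,\qquad \mathbf M(\boldsymbol\alpha)=\operatorname{diag}\big(J_e^2y_e(\boldsymbol\alpha)^2\big)\mathbf B.$$

The Jacobian of $F$ is $\mathbf M_\eta$. The next identity needs no convergence assumption. Its underlying idea appears in Moallemi and Van Roy (2007, Lemma 2).

**Lemma 1** *Let $b^{(l)}_{j\to i}=\beta^{(l)}_{j\to i}-\alpha^{(l)}_{j\to i}x_i^*+J_{ij}x_j^*$ and $\boldsymbol\Pi_l=\mathbf A_\eta(\boldsymbol\alpha^{(l-1)})\cdots\mathbf A_\eta(\boldsymbol\alpha^{(0)})$. Then*

$$\boldsymbol\mu^{(l)}-\mathbf x^*=\mathbf E_l\mathbf b^{(0)},\qquad \mathbf E_l=\operatorname{diag}(1/\nu_i^{(l)})\,\mathbf S\,\boldsymbol\Pi_l .$$

**Proof** See Appendix A. ∎

Define the *error exponent*

$$\chi=\limsup_{l\to\infty}\frac1l\log\|\mathbf E_l\|.$$

If $\chi<0$, the means converge exponentially to $\mathbf x^*$ for every $\mathbf h$ and $\boldsymbol\kappa$. If $\chi>0$, then for every $\mathbf h$ they are unbounded unless $\boldsymbol\kappa$ lies in a proper affine subspace.

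Some runs divide by zero, so exceptions must be allowed. We consider two kinds of lines, each parametrized by $s\in\mathbb R$:

- a *factorization line* $(\mathbf J,\ \boldsymbol\gamma-s\mathbf 1)$;
- a *loading line* $(\mathbf J+s\mathbf I,\ \boldsymbol\gamma)$.

A conclusion holds for *almost every run* if, on every line of either kind, it holds for almost every $s$ at which its hypotheses are satisfied. By Fubini's theorem, it then holds for each such model under almost every factorization. It also holds for almost every such model under each factorization, including the standard one.

## 3. Behavior of Variances When $\mathcal Q$ Is Empty

The map $F$ sends $\mathbb H^{\mathcal E}$ into itself. We call $\mathbf m\in\mathbb H^{\mathcal E}$ a *complex attractor* if $F(\mathbf m)=\mathbf m$ and $\rho(\mathbf M_\eta(\mathbf m))<1$. A fixed point $\mathbf m$ satisfies the *phase condition* if there are two directed cycles of the same length along which the products $\prod_em_e^2$ have different arguments.

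Let $\widetilde{\mathbf J}$ be the bounded self-adjoint operator obtained by lifting $\mathbf J$ to the universal covering tree, which is the infinite computation tree.

**Lemma 2**

*(a) If $F$ has a fixed point $\mathbf m\in\mathbb H^{\mathcal E}$, then $\mathcal Q=\emptyset$.*

*(b) Such a fixed point is a complex attractor if $\eta<1$ and $\det(\mathbf I-\mathbf M(\mathbf m))\ne0$, or if it satisfies the phase condition.*

*(c) If $\eta<1$, then $\mathbf J+s\mathbf I$ has a complex attractor for almost every $s$ such that $0$ is in the spectrum of $\widetilde{\mathbf J}+s\mathbf I$.*

**Proof** See Appendix A. ∎

Thus complex attractors occur only outside the reach of the existing convergence conditions. Our main tool describes the real runs in this regime.

**Theorem 3** ***(Cauchy law for divergent variances)*** *Suppose that a complex attractor $\mathbf m$ exists. Then it is unique, and the following hold for almost every run.*

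*(a) No denominator vanishes, and $l^{-4}\le|\nu_i^{(l)}|\le l^4$ for all $i$ and all large $l$.*

*(b) Let $Y=y_e$ for any edge $e$, or let $Y=-1/\nu_i$ provided that $\eta<1$ or $|\mathcal N_i|\geq3$. For every continuous $\varphi:\mathbb R\to\mathbb R$ with $|\varphi(x)|=O(\log(2+|x|))$,*

$$\lim_{L\to\infty}\frac1L\sum_{l<L}\varphi\big(Y(\boldsymbol\alpha^{(l)})\big)=\int\varphi\,d\mathsf C_{Y(\mathbf m)}.\tag{3}$$

**Proof** See Appendix B. ∎

At a node covered by part (b), the successive belief variances are dense in $\mathbb R$. They are negative for a fraction $\arg\nu_i(\mathbf m)/\pi$ of the iterations.

## 4. Convergence of Belief Means Beyond the Variance Threshold

By Theorem 3, the factors of $\boldsymbol\Pi_l$ are unbounded. However, the growth of a product is controlled by logarithms of norms, and Cauchy laws have finite logarithmic moments. Let $\mathbf B^e$ be the matrix that keeps row $e$ of $\mathbf B$ and is zero elsewhere.

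**Theorem 4** ***(Conditions at the complex attractor)*** *Suppose that a complex attractor $\mathbf m$ exists. The following hold for almost every run.*

*(a) For every induced matrix norm and every $r>\|\operatorname{Re}\mathbf A_\eta(\mathbf m)\|$,*

$$\chi\le\log r+\sum_{e\in\mathcal E}\left(\frac{2\eta\,\|\mathbf B^e\|\operatorname{Im}m_e}{r\,|J_e|}\right)^{1/2}.\tag{4}$$

*(b) If $\rho(\mathbf A_\eta(\mathbf m))>1$, then $\chi\ge\log\rho(\mathbf A_\eta(\mathbf m))>0$.*

**Proof** See Appendix C. ∎

The usual spectral radius test therefore remains meaningful when it is evaluated at $\mathbf m$. The sum in (4) is small when $\mathbf m$ is nearly real, as happens just beyond the variance threshold.

Call a matrix $\mathbf J_c$ *critical* if it has a real fixed point $\boldsymbol\alpha^*$ with $p_e(\boldsymbol\alpha^*)>0$ for all $e$ and $\rho(\mathbf M(\boldsymbol\alpha^*))=1$.

**Lemma 5**

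*(a) For any $\mathbf J$, let $s_c$ be the infimum of those $s$ for which $\mathbf J+s\mathbf I$ has $\mathcal Q\neq\emptyset$. Then $\mathbf J+s_c\mathbf I$ is critical.*

*(b) If $\mathbf J_c$ is critical and $\varepsilon>0$ is small, then $\mathbf J_c-\varepsilon\mathbf I$ has exactly one fixed point $\mathbf m(\varepsilon)\in\mathbb H^{\mathcal E}$ near $\boldsymbol\alpha^*$. It satisfies $\mathbf m(\varepsilon)=\boldsymbol\alpha^*+O(\sqrt\varepsilon)$ and $\det(\mathbf I-\mathbf M(\mathbf m(\varepsilon)))\neq0$.*

**Proof** See Appendix D. ∎

**Theorem 6** ***(Belief means cross the variance threshold)*** *Let $\mathbf J_c\succ\mathbf 0$ be critical, with $\rho(\mathbf A_\eta(\boldsymbol\alpha^*))<r<1$. If $\eta=1$, assume also that $\mathbf m(\varepsilon)$ satisfies the phase condition for all small $\varepsilon>0$. Then, for every small $\varepsilon>0$, the matrix $\mathbf J_c-\varepsilon\mathbf I$ has a neighborhood, among symmetric matrices with the same graph, in which:*

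*(a) every matrix is positive definite, has $\mathcal Q=\emptyset$, and has a complex attractor;*

*(b) for almost every run, the variances diverge according to (3), while $\|\boldsymbol\mu^{(l)}-\mathbf x^*\|=O(r^l)$ for every $\mathbf h$ and $\boldsymbol\kappa$.*

**Proof** See Appendix D. ∎

Theorem 6 does not contradict Su and Wu (2015) or Li and Wu (2019), who require the integral defining each message to be finite. It shows that this requirement discards an open set of models on which the same updates give the right answer.

## 5. A Simple Convergence Condition in the Homogeneous Model

The phenomenon is not confined to the vicinity of the threshold. Consider a $d$-regular graph with $d\ge3$, and let

$$\mathbf J=\lambda\mathbf I+\mathbf W\succ\mathbf 0,\tag{5}$$

where $\mathbf W$ is symmetric, equals $\pm1$ on the edges, and is zero elsewhere. Up to rescaling of the variables, these are the models on the graph whose partial correlations all have the same magnitude. Put $q=d-1$. Walk-summability requires $\lambda>d$, and the variance threshold is $\lambda=2\sqrt q$ (compare Cseke and Heskes, 2011).

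**Theorem 7** ***(Convergence throughout the positive definite range)*** *Consider (5) with $0<\eta<1$.*

*(a) If $\lambda<2\sqrt q$, then $\mathbf m=y\mathbf 1$, with $y=(-\lambda+\mathrm i\sqrt{4q-\lambda^2})/(2q)$, is a complex attractor. For almost every run in which $\boldsymbol\gamma$ is a multiple of $\mathbf 1$, we have $\chi\le\log\rho(\mathbf A_\eta(\mathbf m))$, with equality if the right side is positive.*

*(b) Let $\eta\le3/(d+1)$. Then $\rho(\mathbf A_\eta(\mathbf m))<1$ in part (a). Under the standard factorization, for almost every $\lambda$ with $\mathbf J\succ\mathbf 0$, the belief means converge exponentially to $\mathbf J^{-1}\mathbf h$ for every $\mathbf h$.*

*(c) Let $\eta>3/(d+1)$. On the complete graph with $\mathbf W=\mathbf 1\mathbf 1^T-\mathbf I$, $\mathbf h=\mathbf 1$ and the standard factorization, the belief means are unbounded for almost every $\lambda$ in an interval on which $\mathbf J\succ\mathbf 0$.*

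**Proof** See Appendix E. ∎

The condition in part (b) depends only on the degree. It requires no knowledge of the signs, the spectrum, or the size of the network.

## 6. Examples and Applications

The examples in this section are established by exact calculation.

### 6.1. Undamped Gaussian BP on Five Nodes

Let

$$\mathbf J_c=\begin{bmatrix}1&0&1&1&1\\0&1&1&-1&1\\1&1&108/11&0&0\\1&-1&0&108/11&0\\1&1&0&0&13/4\end{bmatrix}.\tag{6}$$

**Corollary 8** ***(Exact means from divergent variances, without damping)*** *The matrix (6) satisfies the hypotheses of Theorem 6 with $\eta=1$. Hence there is a non-empty open set of Gaussian models on this graph for which, on almost every undamped run, all belief means converge exponentially to their exact values, while the belief variances of $x_1$ and $x_2$ are dense in $\mathbb R$.*

**Proof** See Appendix F. ∎

The paths through nodes 3 and 4 have opposite signs. The mean recursion benefits from their cancellation. The variance recursion, which sees only squared couplings, does not.

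### 6.2. Four Equally Coupled Variables

Take $\mathbf J=\mathbf I+\mathbf 1\mathbf 1^T$ in dimension four, with $\eta=1/2$. This is (5) with $d=3$ and $\lambda=2$, so $y=(-1+\mathrm i)/2$ and $\nu_i(\mathbf m)=(1+3\mathrm i)/2$. The eigenvalues of $\mathbf B$ are $2$, $\pm1$ and $(-1\pm\mathrm i\sqrt7)/2$.

For almost every factorization $\boldsymbol\gamma=s\mathbf 1$, the empirical distribution of each belief variance tends to the Cauchy law with center $1/5$ and scale $3/5$. About 40 percent of the computed variances are negative. Nevertheless, the means converge to $\mathbf J^{-1}\mathbf h$, with

$$e^{\chi}\le\sqrt{(5+\sqrt7)/8}\approx0.978.$$

### 6.3. Multiuser Detection

Suppose that $n\geq4$ users have unit signatures in $\mathbb R^N$ whose pairwise inner products are $\pm r$, with $r>0$. Linear minimum mean square error detection solves a system with matrix $(1+\sigma^2)\mathbf I+r\mathbf W$, where $\sigma^2$ is the noise variance. This is a multiple of (5) with $d=n-1$. By Theorem 7, BP with the standard factorization and $\eta\le3/n$ computes the detector output for almost every $\sigma^2>0$.

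If $n\ge2N$, the bound of Welch (1974) gives $r^2\ge1/(n-1)$. The variances then diverge for almost every noise level with $1+\sigma^2<2\sqrt{(n-2)/(n-1)}$. At low noise, these overloaded systems are therefore covered by Theorem 7 and by no condition that requires convergent variances.

## 7. Conclusions

Convergence of the variances is not necessary for Gaussian BP to compute the exact means. When the precision recursion has a complex attractor, its real runs obey a Cauchy ergodic theorem, and the mean recursion can remain stable. This happens on open sets of models, with or without damping. For homogeneous models with suitable damping, convergence extends to almost every positive definite coupling strength.

Three questions remain open. For general models far beyond the threshold, there is a gap between the two parts of Theorem 4. Theorem 7 treats only factorizations with equal entries of $\boldsymbol\gamma$. Finally, our results concern synchronous updates in exact arithmetic, and do not address asynchrony or rounding.

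## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** For $e=(j\to i)$, row $j$ of $\mathbf J\mathbf x^*=\mathbf h$ gives

$$h_j+(\mathbf B\boldsymbol\beta)_e=p_ex_j^*+J_ex_i^*+(\mathbf B\mathbf b)_e .$$

Multiplying by $J_ey_e$ shows that an undamped step sends $\mathbf b$ to $\mathbf A\mathbf b$. Since $\mathbf b$ is affine in $(\boldsymbol\alpha,\boldsymbol\beta)$, a damped step sends it to $\mathbf A_\eta\mathbf b$. Row $i$ of $\mathbf J\mathbf x^*=\mathbf h$ gives $\nu_i(\mu_i-x_i^*)=(\mathbf S\mathbf b)_i$.

**Lemma 2(a).** Suppose that $\mathbf q\in\mathcal Q$. Put $\boldsymbol\delta=\mathbf m-\mathbf q$, $u=(\mathbf B\boldsymbol\delta)_e\in\mathbb H$ and $p=p_e(\mathbf q)>0$. Then

$$\delta_e=\big(J_e^2y_e(\mathbf q)-q_e\big)+\frac{J_e^2}{p}\cdot\frac{u}{p+u}.$$

The first term is nonnegative, and the second has argument in $(0,\arg u)$. Hence $\arg\delta_e<\arg u\le\max_{e'}\arg\delta_{e'}$ for every $e$, which is impossible.

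**Lemma 2(b).** The imaginary part of the fixed-point equation is

$$\operatorname{Im}\mathbf m=|\mathbf M(\mathbf m)|\operatorname{Im}\mathbf m,\tag{7}$$

where the absolute value is entrywise. Thus $\rho(\mathbf M)\le\rho(|\mathbf M|)=1$. If $\eta<1$, every eigenvalue $\xi\ne1$ of $\mathbf M$ satisfies $|1-\eta+\eta\xi|<1$. This proves the first assertion.

By Wielandt's theorem for irreducible matrices (Horn and Johnson, 2013, Theorem 8.4.5), $\rho(\mathbf M)=1$ forces $\mathbf M=e^{\mathrm i\phi}\mathbf D|\mathbf M|\mathbf D^{-1}$ with $\mathbf D$ diagonal. The nonzero entries in row $e$ of $\mathbf M$ equal $m_e^2/J_e^2$. Hence $\prod m_e^2$ would have argument $k\phi$ along every directed cycle of length $k$. The phase condition excludes this.

**Lemma 2(c).** For $z\in\mathbb H$ and $e=(j\to i)$, restrict $\widetilde{\mathbf J}+z\mathbf I$ to the half-tree rooted at $j$ and pointing away from $i$. Let $m_e(z)$ be $-J_e^2$ times the root entry of its inverse. By Schur complementation, $\mathbf m(z)\in\mathbb H^{\mathcal E}$ is a fixed point for $\mathbf J+z\mathbf I$, and the numbers $1/\nu_i(\mathbf m(z))$ are the diagonal entries of $(\widetilde{\mathbf J}+z\mathbf I)^{-1}$.

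The functions $m_e$ are algebraic (Avni et al., 2020; signs of couplings can be removed on a tree). Also $\det(\mathbf I-\mathbf M)\to1$ as $z\to\mathrm i\infty$. Thus, outside a finite set of real points, $\mathbf m$ extends analytically across the real axis with all $p_e$, all $\nu_i$ and $\det(\mathbf I-\mathbf M)$ nonzero.

Consider one of the remaining intervals. If $\mathbf m$ is real on it, Stieltjes inversion shows that $\widetilde{\mathbf J}+s\mathbf I$ is invertible there. Otherwise, by analyticity, some $\operatorname{Im}m_e$ is positive almost everywhere on it. Equation (7) and irreducibility then make every coordinate positive, and part (b) applies.

## Appendix B. Proof of Theorem 3

Fix a line, and put $c=1$ for a loading line and $c=0$ for a factorization line. Replace $s$ by a complex parameter $z$, so that the matrix is $\mathbf J+cz\mathbf I$ and $\boldsymbol\alpha^{(0)}=-\boldsymbol\gamma+(1-c)z\mathbf 1$.

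Let a complex attractor exist at $s_0\in\mathbb R$. By the implicit function theorem, it extends to a holomorphic family $\mathbf m(z)$ near $s_0$. Choose an integer $N$ and a small half-disc $U\subset\mathbb H$ centered at $s_0$ so that, on $\overline U$,

$$\mathbf m(z)\in\mathbb H^{\mathcal E},\qquad\|\mathbf M_\eta(\mathbf m(z))^N\|\le\tfrac12,$$

in the norm induced by $\max_e|u_e|/\operatorname{Im}m_e(z)$. Countably many diameters of such half-discs cover the relevant values of $s$, so it suffices to treat one.

Write $Y_l(z)=Y(\boldsymbol\alpha^{(l)}(z))$ and $Y_\infty(z)=Y(\mathbf m(z))$. Constants $C$ below do not depend on $l$, $k$ or $\varepsilon$.

**Step 1: Contraction.** We claim that there is $\theta\in(0,1)$ with the following property. If $z\in\overline U$, and $|\omega_e|\le R$ and $\operatorname{Im}\omega_e\ge1/R$ for all $e$, then

$$\|F^k(\boldsymbol\omega)-\mathbf m\|+|Y(F^k(\boldsymbol\omega))-Y(\mathbf m)|\le CR^3\theta^k.\tag{8}$$

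In the coordinates $w_e=(\omega_e-m_e)/(\omega_e-\overline{m_e})$, the map $F$ is a self-map of the unit polydisc fixing $\mathbf 0$. Put $r=\max_e|w_e|$. The identity

$$1-|w_e|^2=\frac{4\operatorname{Im}\omega_e\operatorname{Im}m_e}{|\omega_e-\overline{m_e}|^2}$$

gives $r/(1-r)\le CR^3$. By the Schwarz lemma, $r$ does not increase under $F$.

If $r>0$, let $f(\xi)$ be a coordinate of $F^N(\xi\mathbf w/r)$. Then $f(0)=0$ and $|f'(0)|\le1/2$. Applying the Schwarz–Pick lemma to $f(\xi)/\xi$ shows that the radius after $N$ steps satisfies $r'\le r(2r+1)/(2+r)$. Therefore

$$\frac{r'}{1-r'}\le\frac{2r+1}{2(1+r)}\cdot\frac r{1-r}\le\frac34\cdot\frac r{1-r}.$$

Finally, $|\omega_e-m_e|\le2\operatorname{Im}m_e\cdot r/(1-r)$. Since $Y$ maps $\mathbb H^{\mathcal E}$ holomorphically into $\mathbb H$, the Schwarz lemma gives the same bound for $Y$. This proves (8), and with it the uniqueness of the attractor.

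**Step 2: Moments.** For $l\ge1$, each of $\alpha_e$, $p_e$, $y_e$, $\nu_i$ and $-1/\nu_i$ at iteration $l$ is a real rational function of $z$ mapping $\mathbb H$ into $\mathbb H$. The same holds at $l=0$, except possibly for $\alpha_e$. Denominators therefore vanish for only countably many real $s$. Fix $z_0\in U$. By Step 1, the values of each of these functions at $z_0$ converge in $\mathbb H$ as $l\to\infty$.

Let $Z_t$ be planar Brownian motion started at $z_0$, with filtration $\mathcal F_t$ and exit time $\tau$ from $U$. On the diameter, the law of $Z_\tau$ is equivalent to Lebesgue measure.

Let $f$ be rational and map $\mathbb H$ into $\mathbb H$. The function $\operatorname{Re}(-\mathrm if)^{1/2}$ is positive and harmonic, and lies between $|f|^{1/2}/\sqrt2$ and $|f|^{1/2}$. Hence, for any stopping time $\sigma\le\tau$,

$$\mathbb E|f(Z_\sigma)|^{1/2}\le\sqrt2\,|f(z_0)|^{1/2}.\tag{9}$$

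This is the classical argument for Kolmogorov's inequality on conjugate functions. Applying it to $f-\operatorname{Re}f(Z_\sigma)$, with the strong Markov property, gives

$$\mathbb E\big[\,|f(Z_\tau)-f(Z_\sigma)|^{1/2}\,\big|\,\mathcal F_\sigma\big]\le3\,(\operatorname{Im}f(Z_\sigma))^{1/2}.\tag{10}$$

By (9), the probability that $|\nu_i^{(l)}(Z_\tau)|\notin[l^{-4},l^4]$ is $O(l^{-2})$. The Borel–Cantelli lemma proves part (a).

**Step 3: Decay of correlations.** Let $g(u)=e^{\mathrm i\xi u}$ with $\xi>0$, or let $g(u)=\log(u+\mathrm i)$. In either case, $|g(u)-g(v)|\le C|u-v|^{1/8}$ on $\overline{\mathbb H}$. Put $X_l=g(Y_l)-g(Y_\infty)$. By (9), $\mathbb E|X_l(Z_\sigma)|^4\le C$ for all $l$ and all stopping times $\sigma\le\tau$. Since $X_l$ is holomorphic in $U$, the process $X_l(Z_{t\wedge\tau})$ is an $L^4$-bounded martingale.

Let $P$ be the period of the irreducible matrix $\mathbf B_\eta$. Choose a positive multiple $K$ of $P$ such that $(\mathbf B_\eta)^K$ is positive within each cyclic class. The messages summed in $-1/Y$ all lie in one class $\mathcal C$. Indeed, either $\eta<1$ and $P=1$, or any two of these edges have a common successor.

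Fix $l\ge1$ and a multiple $k\ge K$ of $P$. Take $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0<\min\{1,\inf_{l}\operatorname{Im}Y_l(z_0)\}$ is fixed. Define

$$\sigma=\tau\wedge\inf\{t:\operatorname{Im}Y_l(Z_t)+c\operatorname{Im}Z_t\le\varepsilon\}.$$

We show that, at time $\sigma$, $X_l$ has nearly reached its final value while $X_{l+k}$ is still nearly zero.

For the first claim, apply (10) on $\{\sigma<\tau\}$ to $f=Y_l$, and also to $f(z)=z$ if $c=1$. The function $Y_\infty$ is Lipschitz on $\overline U$, and is constant if $c=0$. We obtain

$$\mathbb E|X_l(Z_\tau)-X_l(Z_\sigma)|^4\le C\varepsilon^{1/2}.\tag{11}$$

For the second claim, evaluate all functions at $z=Z_\sigma$. By continuity, $\operatorname{Im}Y_l+c\operatorname{Im}z\ge\varepsilon$ almost surely. Let $\Omega$ be the event that $|Y_l|$, $|\alpha_e^{(u)}|$ and $|p_e(\boldsymbol\alpha^{(u)})|$ are at most $1/\varepsilon$ for all $e$ and all $l\le u\le l+K$. By (9), the complement of $\Omega$ has probability at most $C\varepsilon^{1/2}$.

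On $\Omega$,

$$\operatorname{Im}(-1/Y_l)\ge\max\{\varepsilon^2\operatorname{Im}Y_l,\ c\operatorname{Im}z\}\ge\varepsilon^3/2 .$$

Thus either $c\operatorname{Im}z$, or $\operatorname{Im}\alpha_e^{(l)}$ for some $e\in\mathcal C$, is at least $\varepsilon^3/C$. Taking imaginary parts in (1) gives, on $\Omega$ and for $l\le u<l+K$,

$$\operatorname{Im}\alpha_e^{(u+1)}\ge C^{-1}\varepsilon^2\big(c\operatorname{Im}z+(\mathbf B_\eta\operatorname{Im}\boldsymbol\alpha^{(u)})_e\big).$$

It follows that $\operatorname{Im}\alpha_e^{(l+K)}\ge\varepsilon^{2K+3}/C$ for every $e\in\mathcal C$.

Since $P$ divides $k-K$, the value $Y_{l+k}$ depends on $\boldsymbol\alpha^{(l+K)}$ only through its coordinates in $\mathcal C$. Replace the other coordinates by those of $\mathbf m(z)$ and apply (8). With $a=6K+9$, this yields

$$|X_{l+k}(Z_\sigma)|\le C(\varepsilon^{-a}\theta^k)^{1/8}\quad\text{on }\Omega.\tag{12}$$

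By (11) and optional stopping,

$$\mathbb E\big[X_{l+k}(Z_\tau)\overline{X_l(Z_\tau)}\big]=\mathbb E\big[X_{l+k}(Z_\sigma)\overline{X_l(Z_\sigma)}\big]+O(\varepsilon^{1/8}).$$

On $\Omega$ we use (12). By Hölder's inequality and the fourth-moment bounds, the complement contributes $O(\varepsilon^{1/4})$. Choosing $\varepsilon=\varepsilon_0\theta^{k/(a+1)}$ gives

$$\Big|\mathbb E\big[X_{l+k}(Z_\tau)\overline{X_l(Z_\tau)}\big]\Big|\le C\theta^{k/(8a+8)}.\tag{13}$$

**Step 4: Time averages.** Summing (13) within each residue class modulo $P$ gives $\mathbb E|\sum_{l<L}X_l(Z_\tau)|^2\le CL$. Hence the averages tend to zero almost surely along $L=n^2$. The sum of $|X_l(Z_\tau)|$ over $n^2\le l<(n+1)^2$ has second moment $O(n^2)$, so it is $o(n^2)$ almost surely. The full sequence of averages therefore tends to zero.

Consequently, for almost every $s$ on the diameter, (3) holds for $\varphi(x)=\log|x+\mathrm i|$ and for $\varphi(x)=e^{\mathrm i\xi x}$ with all rational $\xi$. Here we use $\int g\,d\mathsf C_\omega=g(\omega)$, and complex conjugation for $\xi<0$.

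The logarithmic averages make the empirical measures tight, and the exponential averages identify their weak limit as $\mathsf C_{Y_\infty(s)}$. The integrals of the nonnegative function $\log|x+\mathrm i|$ converge to its integral under this limit, so it is uniformly integrable. This gives (3) for all the stated $\varphi$ simultaneously.

## Appendix C. Proof of Theorem 4

By Theorem 3(a), for almost every run,

$$\chi=\limsup_l\frac1l\log\|\mathbf S\boldsymbol\Pi_l\|.\tag{14}$$

**Part (a).** Put

$$\xi_e^{(l)}=\frac{y_e(\boldsymbol\alpha^{(l)})-\operatorname{Re}y_e(\mathbf m)}{\operatorname{Im}y_e(\mathbf m)},\qquad w_e=\frac{\eta\|\mathbf B^e\|\operatorname{Im}m_e}{r|J_e|}.$$

Since $m_e=J_e^2y_e(\mathbf m)$, the triangle inequality gives

$$\|\mathbf A_\eta(\boldsymbol\alpha^{(l)})\|\le r\Big(1+\sum_ew_e|\xi_e^{(l)}|\Big)\le r\prod_e\big(1+w_e|\xi_e^{(l)}|\big).$$

By Theorem 3, the time average of $\log(1+w_e|\xi_e^{(l)}|)$ tends to

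$$\int\log(1+w_e|x|)\,d\mathsf C_{\mathrm i}(x)\le\int\sqrt{w_e|x|}\,d\mathsf C_{\mathrm i}(x)=\sqrt{2w_e}.$$

Together with (14), this proves (4).

**Part (b).** Use the setting of Appendix B. Put $\mathbf T(z)=\mathbf A_\eta(\mathbf m(z))$, and shrink $U$ so that $\rho(\mathbf T(z))>1$ on it. Let $u_l=l^{-1}\log^+\|\mathbf S\boldsymbol\Pi_l\|$. We first prove that

$$\limsup_lu_l(z)\ge\log\rho(\mathbf T(z))\tag{15}$$

for all but countably many $z\in U$.

*Invertibility.* The matrix $\mathbf B$ is invertible because all degrees are at least two. If $\eta=1$, every factor of $\boldsymbol\Pi_l(z)$ is therefore invertible. If $\eta<1$, then $\operatorname{Im}p_e(\boldsymbol\alpha^{(l)})\ge(1-\eta)^l\operatorname{Im}z$, so each factor tends to $(1-\eta)\mathbf I$ as $z\to\mathrm i\infty$. Its determinant is thus a nonzero rational function. Fix $z\in U$ outside the countably many zeros.

*Growth of the product.* Let $1<r<\rho(\mathbf T)$. Split $\mathbb C^{\mathcal E}$ into the spectral subspace of $\mathbf T$ for the eigenvalues of largest modulus and its invariant complement. Choose norms in which the minimal expansion on the first subspace exceeds both $r$ and the maximal expansion on the second.

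The factors of $\boldsymbol\Pi_l$ tend to $\mathbf T$. All late factors therefore preserve the cone in which the first component dominates, and expand that component by at least $r$. The earlier factors are invertible, so $\|\boldsymbol\Pi_l\|\ge r^l/C$.

*The growth is visible in the beliefs.* Suppose that $\mathbf A(\mathbf m)\mathbf b=\xi\mathbf b$ with $|\xi|\ge1$, $\mathbf b\ne\mathbf 0$ and $\mathbf S\mathbf b=\mathbf 0$. Put $\zeta_e=J_ey_e(\mathbf m)$. Then $\xi b_e=-\zeta_eb_{\bar e}$. Thus the support of $\mathbf b$ is closed under reversal, and $\zeta_e\zeta_{\bar e}=\xi^2$ on it.

Since $\mathbf S\mathbf b=\mathbf 0$, the support has no leaf, so it contains a cycle. Along one orientation of that cycle, $\prod|\zeta_e|^2\ge1$. On the other hand,

$$|\zeta_e|^2=\frac{\operatorname{Im}m_e}{\operatorname{Im}p_e(\mathbf m)}\le\frac{\operatorname{Im}m_e}{\operatorname{Im}m_{e'}},$$

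where $e'$ precedes $e$ on the cycle. The inequality is strict at a node of degree at least three, and every cycle has such a node. The product is therefore less than one, a contradiction.

Hence $\mathbf S$ annihilates no eigenvector of $\mathbf T$ whose eigenvalue has modulus at least one. By the detectability criterion of Hautus (1970), there is a matrix $\mathbf K$ with $\rho(\mathbf T-\mathbf K\mathbf S)<1$. Now

$$\boldsymbol\Pi_{l+1}=\big(\mathbf A_\eta(\boldsymbol\alpha^{(l)})-\mathbf K\mathbf S\big)\boldsymbol\Pi_l+\mathbf K\mathbf S\boldsymbol\Pi_l.$$

If $\|\mathbf S\boldsymbol\Pi_l\|=O(r_1^l)$ with $1<r_1<r$, this would give $\|\boldsymbol\Pi_l\|=O(r_1^l)$, which is false. This proves (15).

*Passage to real runs.* Each $u_l$ is subharmonic. For any starting point in $U$, (9) bounds $u_l(Z_\sigma)$ in $L^2$, uniformly in $l$ and in stopping times $\sigma\le\tau$. Optional stopping and the reverse Fatou lemma for uniformly integrable sequences give

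$$\log\rho(\mathbf T(z))\le\mathbb E_z\big[\limsup_lu_l(Z_\tau)\big]$$

for the points $z$ in (15). The function $\limsup_lu_l$ is essentially bounded on $\partial U$, by part (a) on the diameter and by (8) on the arc. The right side is therefore a bounded harmonic function, and the inequality extends to all of $U$ by continuity. Fatou's theorem on boundary limits, together with (14), proves part (b).

## Appendix D. Proofs of Lemma 5 and Theorem 6

**Lemma 5(a).** The set $\mathcal Q$ increases with $s$. It is non-empty for large $s$, and empty when a diagonal entry is nonpositive, so $s_c$ is finite.

For $s>s_c$, choose a fixed point in $\mathcal Q$. Its entries are negative, and each occurs in a positive $p_e$. They therefore stay bounded as $s\downarrow s_c$, and $p_e=-J_e^2/\alpha_e$ stays away from zero. A limit point $\boldsymbol\alpha^*$ is a fixed point at $s_c$, with all $p_e>0$ and $\nu_1\ge0$.

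Let $\mathbf v>\mathbf 0$ be a Perron vector of $\mathbf M=\mathbf M(\boldsymbol\alpha^*)$. If $\rho(\mathbf M)>1$, then $\boldsymbol\alpha^*+\delta\mathbf v$ satisfies all inequalities of $\mathcal Q$ strictly for small $\delta>0$. They persist below $s_c$, a contradiction.

If $\rho(\mathbf M)<1$, the same argument applies to $\boldsymbol\alpha^*-\delta\mathbf v$, provided that $\nu_1>0$. At a fixed point,

$$\nu_i/p_{i\to j}=1-J_{ij}^2y_{i\to j}y_{j\to i}=\nu_j/p_{j\to i}.$$

If $\nu_1=0$, connectivity gives $J_e^2y_ey_{\bar e}=1$ on every edge. The entries of $\mathbf M$ along one orientation of a cycle then have product at least one, contradicting $\rho(\mathbf M)<1$. Hence $\rho(\mathbf M)=1$.

**Lemma 5(b).** Let $G_e(\boldsymbol\alpha,s)=J_e^2y_e(\boldsymbol\alpha)-\alpha_e$, computed for $\mathbf J_c+s\mathbf I$. The eigenvalue $1$ of $\mathbf M(\boldsymbol\alpha^*)$ is simple, with positive right and left eigenvectors $\mathbf v$ and $\mathbf w$.

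Since $\mathbf w^T\partial_sG>0$, the derivative of $G$ at $(\boldsymbol\alpha^*,0)$ is surjective. The nearby complex zeros of $G$ therefore form a holomorphic curve

$$\boldsymbol\alpha=\boldsymbol\alpha^*+\xi\mathbf v+O(\xi^2),\qquad s=k\xi^2+O(\xi^3).$$

Expanding $\mathbf w^TG=0$ to second order gives

$$k=\frac{\sum_ew_eJ_e^2(\mathbf B\mathbf v)_e^2/p_e^3}{\sum_ew_eJ_e^2/p_e^2}>0.$$

Reparametrize the curve so that $s=\zeta^2$ and $\boldsymbol\alpha=\boldsymbol\alpha^*+\zeta\mathbf v/\sqrt k+O(\zeta^2)$. At $s=-\varepsilon$, the two solutions correspond to $\zeta=\pm\mathrm i\sqrt\varepsilon$, and exactly one lies in $\mathbb H^{\mathcal E}$.

Differentiating along the curve gives $(\mathbf M-\mathbf I)\boldsymbol\alpha'(\zeta)+2\zeta\,\partial_sG=\mathbf 0$. If $1$ were an eigenvalue of $\mathbf M$ for small $\zeta\neq0$, it would have a left eigenvector close to $\mathbf w$. That vector would annihilate $\partial_sG$, which is impossible.

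**Theorem 6.** Choose an induced norm and $r'$ with $\|\mathbf A_\eta(\boldsymbol\alpha^*)\|<r'<r$. For small $\varepsilon$, Lemmas 2 and 5 show that $\mathbf m(\varepsilon)$ is a complex attractor. Moreover, $\|\operatorname{Re}\mathbf A_\eta(\mathbf m(\varepsilon))\|<r'$, and the right side of (4), with $r'$ in place of $r$, equals

$$\log r'+O(\varepsilon^{1/4})<\log r.$$

By the implicit function theorem, the attractor and these strict inequalities persist in a neighborhood of $\mathbf J_c-\varepsilon\mathbf I$. So does positive definiteness. Lemma 2(a) and Theorems 3 and 4(a) give the conclusions.

## Appendix E. Proof of Theorem 7

Put $\mathbf B_W=\operatorname{diag}(W_e)\mathbf B$. We first recall the Ihara–Bass relation (Bass, 1992) in signed form. If $\mathbf B_W\mathbf b=\xi\mathbf b$ with $\mathbf b\neq\mathbf 0$, and $\mathbf x=\mathbf S\mathbf b$, the equations on the two orientations of an edge give

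$$(\xi^2-1)b_{j\to i}=\xi W_{ij}x_j-x_i .$$

If $\xi\ne\pm1$, then $\mathbf x\ne\mathbf 0$, and summing over $j$ gives $(\xi^2+q)\mathbf x=\xi\mathbf W\mathbf x$. Thus

$$\xi=\pm1\quad\text{or}\quad\xi+q/\xi\text{ is an eigenvalue of }\mathbf W.\tag{16}$$

In particular, non-real eigenvalues have modulus $\sqrt q$. Every eigenvalue has modulus at most $q$, by the row sums. Positive definiteness implies that all eigenvalues of $\mathbf W$ exceed $-\lambda$, and that $\lambda>1$.

**Part (a).** The number $y$ solves $qy^2+\lambda y+1=0$, so $y\mathbf 1$ is a fixed point, with $y_e(\mathbf m)=y$ and $\mathbf M(\mathbf m)=y^2\mathbf B$. The number $y^{-2}$ is non-real and has modulus $q\neq\sqrt q$. By (16) with all signs positive, it is not an eigenvalue of $\mathbf B$. Lemma 2(b) shows that $\mathbf m$ is a complex attractor.

If $\boldsymbol\gamma$ is a multiple of $\mathbf 1$, all $y_e(\boldsymbol\alpha^{(l)})$ equal one number $y_l$. Hence

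$$\boldsymbol\Pi_L=\prod_{l<L}\big((1-\eta)\mathbf I+\eta y_l\mathbf B_W\big).$$

For small $\delta>0$, Cauchy's integral formula on circles of radius $\delta$ about the eigenvalues $\xi$ of $\mathbf B_W$ gives

$$\|\boldsymbol\Pi_L\|\le C_\delta\max_\xi\prod_{l<L}\big(|1-\eta+\eta y_l\xi|+\delta|y_l|\big).$$

Since $\eta<1$, the logarithm of each factor is an admissible function of $y_l$ in Theorem 3. Applying that theorem and letting $\delta\downarrow0$, we obtain

$$\chi\le\max_\xi\int\log|1-\eta+\eta x\xi|\,d\mathsf C_y(x).\tag{17}$$

For any $u\in\mathbb C$, the Poisson formula gives

$$\int\log|x-u|\,d\mathsf C_y(x)=\log\max\{|y-u|,|\bar y-u|\}.$$

The spectrum of $\mathbf B_W$ is closed under conjugation, so the right side of (17) equals $\log\rho(\mathbf A_\eta(\mathbf m))$. When this is positive, Theorem 4(b) gives equality.

**Part (b).** First let $\lambda<2\sqrt q$, so that $|y|=1/\sqrt q$. We check that $|1-\eta+\eta y\xi|<1$ for every eigenvalue $\xi$ of $\mathbf B_W$.

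- If $\xi=\pm1$, then $|y\xi|<1$.
- If $\xi$ is non-real, then $|y\xi|=1$. Also $y\xi\ne1$, since otherwise $\xi+q/\xi=-\lambda$. The inequality follows from $0<\eta<1$.
- A negative $\xi\ne-1$ cannot occur, because $\xi+q/\xi\le-2\sqrt q<-\lambda$.
- If $0<\xi\le q$, convexity reduces the claim to the endpoints $0$ and $q$. The first is immediate.

At the remaining endpoint,

$$|1-\eta+\eta yq|^2=1-\eta\big[(2+\lambda)-\eta(d+\lambda)\big].\tag{18}$$

This is less than one, because $\lambda>1$ implies $\eta\le3/(d+1)<(2+\lambda)/(d+\lambda)$. Part (a), on the loading line with $\boldsymbol\gamma=\mathbf 0$, now gives $\chi<0$ for almost every such $\lambda$.

Next let $\lambda>2\sqrt q$, and put $y=(-\lambda+\sqrt{\lambda^2-4q})/(2q)\in(-1/\sqrt q,0)$. The scalar map $a\mapsto(1-\eta)a-\eta/(\lambda+qa)$ is increasing on $[y,0]$, is negative at $0$, and has no fixed point there other than $y$. The precisions therefore decrease to $y$, and $\nu_i^{(l)}\to y-1/y>0$. It again suffices to check that $|1-\eta+\eta y\xi|<1$.

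If $\xi$ is non-real or $\pm1$, then $|y\xi|<1$. If $\xi\neq-1$ is negative, then

$$|\xi|+q/|\xi|<\lambda=1/|y|+q|y|,$$

which also gives $|y\xi|<1$. If $\xi>0$, then

$$1>1-\eta+\eta y\xi>1-\frac{3(1+\sqrt q)}{q+2}\ge-1.$$

**Part (c).** Here $\mathbf J\succ\mathbf 0$ exactly when $\lambda>1$. For $\lambda$ slightly above $1$, the quantity (18) exceeds one, and $q$ is a simple eigenvalue of $\mathbf B_W=\mathbf B$ with eigenvector $\mathbf 1$. Hence $\chi>0$ for almost every such $\lambda$.

By (16), all other eigenvalues are $\pm1$ or non-real. The argument for (17) shows that $\boldsymbol\Pi_l$ decays exponentially on their spectral subspace. Thus $\mathbf E_l\mathbf 1$ is unbounded. For $\mathbf h=\mathbf 1$ and the standard factorization, $\mathbf b^{(0)}$ is a nonzero multiple of $\mathbf 1$, and the claim follows.

## Appendix F. Proof of Corollary 8

**Positive definiteness.** The Schur complement of (6) on nodes 1 and 2 has smallest eigenvalue $1-11/54-8/13=127/702$. Hence $\mathbf J_c\succ\mathbf 0$.

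**The fixed point.** For $k\in\{3,4,5\}$, set $\alpha^*_{k\to1}=\alpha^*_{k\to2}=u_k$ and $\alpha^*_{1\to k}=\alpha^*_{2\to k}=v_k$, where

$$u_3=u_4=-\tfrac16,\qquad u_5=-\tfrac47,\qquad v_3=v_4=-\tfrac{42}{11},\qquad v_5=-\tfrac32.$$

The corresponding values of $p_e$ are $6$, $7/4$, $11/42$ and $2/3$. They are positive and satisfy $\alpha_e^*=-1/p_e$, so this is a fixed point. The products $w_k=u_kv_k$ are $w_3=w_4=a\triangleq7/11$ and $w_5=b\triangleq6/7$.

**Spectral radii.** Two updates carry the three messages entering one of nodes 1 and 2 to those entering the other. They act by a $3\times3$ matrix $\operatorname{diag}(\mathbf t)(\mathbf 1\mathbf 1^T-\mathbf I)$, whose characteristic polynomial is

$$\xi^3-(t_1t_2+t_1t_3+t_2t_3)\xi-2t_1t_2t_3 .$$

The spectral radius of this matrix is the square of that of the one-step matrix.

For $\mathbf M$, we have $\mathbf t=(a^2,a^2,b^2)$. The polynomial has exactly one positive root, and its value at $1$ is $(1+a^2)(1-a^2-2a^2b^2)=0$. Hence $\rho(\mathbf M)=1$, and $\mathbf J_c$ is critical.

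For $\mathbf A$, we have $\mathbf t=(a,-a,b)$, and the polynomial is

$$\xi^3+\tfrac{49}{121}\xi+\tfrac{84}{121}.$$

It is increasing, negative at $-1$ and positive at $-0.7$. Its real root therefore lies in $(-1,-0.7)$. The two non-real roots have squared modulus less than $(84/121)/0.7<1$. Hence $\rho(\mathbf A)<1$.

**The phase condition.** The precision recursion is unchanged by swapping nodes 1 and 2, or nodes 3 and 4. By the uniqueness in Lemma 5(b), $\mathbf m(\varepsilon)$ has both symmetries. Define $u_k$, $v_k$ and $w_k$ from it as above.

Let $D_k=(\mathbf J_c)_{kk}-\varepsilon$, and let $\nu$ be the belief precision of node 1. The fixed-point equations $u_k=-1/(D_k+v_k)$ and $v_k=-1/(\nu-u_k)$ give

$$D_k\nu=1/w_k-w_k.\tag{19}$$

Along the cycles $1\to3\to2\to4\to1$ and $1\to3\to2\to5\to1$, the products $\prod m_e^2$ are $w_3^4$ and $w_3^2w_5^2$. Suppose that they have the same argument. For small $\varepsilon$, this forces $w_3$ and $w_5$ to have the same small argument $\phi$. A product of two numbers in $\mathbb H$ is never positive, so $\phi\ne0$. Taking imaginary parts in (19) then gives

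$$\frac{|w_3|+1/|w_3|}{D_3}=\frac{|w_5|+1/|w_5|}{D_5}.$$

As $\varepsilon\downarrow0$, the two sides tend to $85/378$ and $170/273$, which are different. The phase condition therefore holds for all small $\varepsilon$, and Theorem 6 applies. Nodes 1 and 2 have three neighbors, so Theorem 3(b) gives the claim about their variances.
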